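\documentclass[12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{xspace}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\CMJ}{\textrm{FCMJ}\xspace}

\begin{document}

\title{{\LARGE\bfseries On the hardness of maintaining two components:\\ a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schulz and Telha showed that the frequency-constrained maintenance jobs problem is integer-factorization hard, already for two components in one module. We give a shorter proof, which replaces both steps of their argument by one chain of inequalities. For a composite number $M$, the optimal cycle times in our instance are exactly the pairs $(M,M-d)$, where $d$ is a non-trivial divisor of $M$.
\end{abstract}

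\maketitle

In the Frequency-Constrained Maintenance Jobs (\CMJ) problem, one decides how often to service each component of a system assembled from nested modules. Every component has a limit on the time between services, and components serviced together share the cost of opening their common modules. The problem goes back to van Dijkhuizen and van Harten~\cite{DH97}.

Schulz and Telha~\cite{ST24} proved that an exact algorithm for \CMJ can be used to factor integers, even if it only handles two components in one module. Their proof has two steps, like their earlier proofs for joint replenishment~\cite{STjrp}. Given a composite number $M$, they first use a setup cost of order $M^3$ and a pair of estimates to force one cycle time to equal $M$. They then study the remaining one-variable problem, where a further estimate excludes all cycle times coprime to $M$. A greatest common divisor computation extracts a factor.

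This note proves the same theorem from a single observation: the greatest common divisor of two distinct positive integers is at most their difference. With a suitable setup cost, this gives a chain of inequalities that begins and ends with $M$, and equality in the chain describes both cycle times at once. The separate variable-fixing step, the one-variable problem and the coprimality argument all disappear. The factor is obtained by a subtraction.

We describe the model in Section~\ref{sec:model} and state the theorem in Section~\ref{sec:IF}. Section~\ref{sec:proof} explains the idea and gives the proof.

\section{The \CMJ model}\label{sec:model}

We use the formulation of~\cite{ST24}. A system is a rooted tree whose leaves are \emph{components} and whose other nodes are \emph{modules}. Each node $v$ has a rational setup cost $K_v\geq 0$, and each component $c$ has a positive integer \emph{cycle limit} $f_c$. All numbers are encoded in binary.

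A feasible solution assigns to each component $c$ a \emph{cycle time} $q_c\in\{1,\dots,f_c\}$. Component $c$ is serviced at the multiples of $q_c$. A module is serviced once in every period in which some component below it is serviced. Each service of node $v$ costs $K_v$, and the goal is to find a solution of minimum long-run average cost per period.

We only need the system with one module $0$ and two components $1$ and $2$. The services of the two components coincide at the multiples of $\lcm(q_1,q_2)$, so the average cost is
\begin{equation}\label{eq:cost}
\frac{K_1}{q_1}+\frac{K_2}{q_2}
+K_0\left(\frac1{q_1}+\frac1{q_2}-\frac1{\lcm(q_1,q_2)}\right).
\end{equation}

Levi et al.~\cite{Levi14} study a model in which the cost of servicing a set of components is submodular. As pointed out in~\cite{ST24}, tree-structured costs are a special case. Hardness of \CMJ therefore carries over to finding optimal constant cycle times in that model.

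\section{Integer-factorization hardness}\label{sec:IF}

Following~\cite{STjrp}, we call an optimization problem \emph{integer-factorization hard} if the prime factorization of an integer $M\geq2$ can be computed in time polynomial in $\log M$, given a unit-cost oracle that returns optimal solutions to the problem. A divisor $d$ of $M$ is \emph{non-trivial} if $2\leq d\leq M-1$.

\begin{theorem}[Schulz and Telha~\cite{ST24}]\label{thm:main}
If \CMJ can be solved exactly in polynomial time, then integers can be factored in polynomial time.
\end{theorem}

The next section proves this in its stronger two-component form, Theorem~\ref{thm:two}.

\section{Integer-factorization hardness of \CMJ}\label{sec:proof}

The idea is as follows. If $q_2<q_1$, then component 2 is serviced strictly between any two consecutive services of component 1. The module is therefore opened at least twice per cycle of component 1. This bound is attained exactly when $q_1-q_2$ divides $q_1$. We choose the costs so that a cycle with two openings costs $M$ in total, and we let a cycle last at most $M$ periods. An average cost of $1$ then requires both bounds to be tight.

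\subsection{The instance}

For an integer $M\geq3$, let $\CMJ_M$ be the two-component instance with
\[
K_0=1,\qquad K_1=M-2,\qquad K_2=0,\qquad f_1=M,\qquad f_2=M-2.
\]
All parameters except $K_1$ are taken from~\cite{ST24}, where $K_1=M^2(M-1)-1$. The solutions $(M,M-d)$ below also come from that paper, which uses them to bound the optimal cost from above.

Write $g=\gcd(q_1,q_2)$. Since $\lcm(q_1,q_2)=q_1q_2/g$, the cost~\eqref{eq:cost} equals
\begin{equation}\label{eq:U}
U(q_1,q_2)=\frac1{q_1}\left(M-1+\frac{q_1-g}{q_2}\right).
\end{equation}

\begin{lemma}\label{lem:key}
The feasible solutions of $\CMJ_M$ of cost at most $1$ are exactly the pairs $(M,M-d)$ with $d$ a non-trivial divisor of $M$. Each has cost $1$.
\end{lemma}

\begin{proof}
Such a pair is feasible and has $g=d$, so its cost is $1$ by~\eqref{eq:U}.

Conversely, let $(q_1,q_2)$ be feasible with $U(q_1,q_2)\leq1$. As $g\leq q_1$, equation~\eqref{eq:U} gives $q_1\geq M-1>q_2$. Thus $q_1-q_2$ is a positive multiple of $g$, and so $q_1-g\geq q_2$. Using feasibility, the cost bound and this last inequality in turn, we get
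\[
M\;\geq\;q_1\;\geq\;M-1+\frac{q_1-g}{q_2}\;\geq\;M.
\]
Equality holds throughout, so $q_1=M$ and $q_2=M-g$. Hence $g$ divides $M$, and it is non-trivial because $1\leq q_2\leq M-2$.
\end{proof}

\subsection{Completing the reduction}

Given $M\geq3$, ask the oracle for an optimal solution $(q_1,q_2)$ of $\CMJ_M$, and set $d=M-q_2$. By feasibility, $2\leq d\leq M-1$. If $M$ is composite, Lemma~\ref{lem:key} shows that the optimal cost is $1$ and that $d$ divides $M$. So if $d$ does not divide $M$, we report that $M$ is prime. Otherwise, we factor $d$ and $M/d$ recursively. The number $2$ is reported prime without an oracle call.

The leaves of the recursion tree are the prime factors of $M$, with multiplicity, so the tree has fewer than $2\log_2M$ nodes. Each node takes at most one oracle call and a constant number of arithmetic operations, all involving integers between $0$ and $M$. This proves the following theorem, and with it Theorem~\ref{thm:main}.

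\begin{theorem}[Schulz and Telha~\cite{ST24}]\label{thm:two}
The restriction of \CMJ to systems with one module and two components is integer-factorization hard.
\end{theorem}

\section{Conclusions}

The proof uses only the elementary properties of $\gcd$ and $\lcm$. The reduction needs neither Euclid's algorithm nor a separate primality test, and no parameter of the instance exceeds $M$.

We close with a by-product of knowing all optimal solutions, which is not needed for the theorems above. Consider the problem of deciding, for integers $1\leq A\leq B\leq M$ in binary, whether $M$ has a divisor in $[A,B]$. The answer is yes if $A=1$ or $B=M$, so assume $2\leq A\leq B<M$. Modify $\CMJ_M$ by setting $f_2=M-A$ and $K_2=1/M^2$. Feasible solutions of the new instance are feasible for $\CMJ_M$, and their new cost is $U(q_1,q_2)+1/(M^2q_2)$. We claim that $M$ has a divisor in $[A,B]$ if and only if the new optimal cost is at most
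\[
z=1+\frac1{M^2(M-B)}.
\]
Indeed, a feasible solution of new cost at most $z$ satisfies $U(q_1,q_2)-1<1/M^2<1/(q_1q_2)$. By~\eqref{eq:U}, the left-hand side is an integer multiple of $1/(q_1q_2)$, so $U(q_1,q_2)\leq1$. By Lemma~\ref{lem:key}, the only candidates are therefore the pairs $(M,M-d)$ with $d$ a non-trivial divisor of $M$. Such a pair is feasible exactly when $d\geq A$, and its new cost $1+1/(M^2(M-d))$ is at most $z$ exactly when $d\leq B$. This proves the claim.

This divisor problem is NP-hard under zero-error randomized reductions of expected polynomial running time; see Nevo~\cite[Proposition~A.1]{Nevo26}, whose proof follows Shor~\cite{Shor11}. The decision version of two-component \CMJ is thus NP-hard under the same kind of reductions. The idea of reducing from divisors in an interval is borrowed from Schulz and Telha, who apply it to periodic joint replenishment in the arXiv version of~\cite{STjrp}.

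\end{document}
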